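# Picard-Based Parameter Estimation Can Require Subintervals Exponentially Small in the Sampling Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended gradient-contractive algorithm of Talitckii and Peet fits an ordinary differential equation to data by differentiating $n$ Picard iterations on subintervals of length $T$. We ask how $n$ and $T$ must be chosen when the full state is measured exactly, at times at most $\Delta$ apart. Let $K$ bound the state Jacobian along the true trajectory, let $\gamma$ be an identifiability margin, and suppose $T$ exceeds neither $1/K$ nor the shortest sampling gap. We show that, for a suitable penalty weight and small gradient steps, the algorithm converges locally whenever $(KT)^{n-1}/n!\le \gamma e^{-K\Delta/2}/27$, in any dimension and on any horizon. We then prove that this condition is optimal up to an absolute constant. For each large $K\Delta$ and small $\gamma$, a single planar linear time-varying system makes the true solution unstable for every $(n,T)$ which violates the condition by that constant factor, whatever the penalty weight and step sizes. In particular, when $n=1$, no $T$ is small enough. Finally, we establish the failure of order one for state estimation in a sparsely sampled harmonic oscillator, and the exponential restriction at order three for a pendulum on its separatrix.

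## 1 Introduction

Many physical and biological processes can be measured only occasionally. To estimate the parameters $\theta$ of a model
$$\dot x(t)=f(t,x(t),\theta) \tag{1}$$
from such data, an algorithm must account for everything the state does between samples. Multiple shooting [3] does this by dividing time into short subintervals, each with its own unknown initial state.

Talitckii and Peet [1] combine this division with Picard iteration. Their extended algorithm (Alg. 4 of [1]) penalizes the jumps between subintervals of length $T$ and approximates the Karush-Kuhn-Tucker multipliers by differentiating $n$ Picard iterations. Under regularity and strong convexity assumptions, Thm. 15 of [1] shows that some order $n$ and some step sizes give linear convergence. The remark following that theorem adds that any fixed $n\ge1$ may be used if $T$ is small enough. Low orders are what make the method practical: the experiments use $n=1,2$ in [1] and $n=3$ in [2].

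In this paper, we determine how small $T$ must be in the worst case when the data are exact measurements of the full state. Let $K$ bound $\nabla_xf$ along the true trajectory, let $\Delta$ bound the gaps between samples, and let $\gamma$ be the identifiability margin of Def. 2. For $T$ no larger than $1/K$ and the shortest gap, and with the penalty weight chosen well, the worst-case threshold for local convergence is
$$\delta:=\frac{(KT)^{n-1}}{n!}\;\asymp\;\gamma\,e^{-K\Delta/2}. \tag{2}$$
The constants are absolute, and the lower bound holds for large $K\Delta$ and small $\gamma$. Since $\delta=1$ when $n=1$, the remark in [1] fails at order one, even with strongly convex losses. At each order $n\ge2$ a local version of the remark holds, but the number of subintervals may have to be exponential in $K\Delta$.

Inexact multipliers have been studied in several other settings. Judd, Smith and Weisheimer [4] minimize the jumps in a trajectory using little or no derivative information, which is close to the case $n=1$. In tomography, convergence with an unmatched adjoint is known to depend on the spectrum of the unmatched normal matrix [5,6], and Lem. 4 adapts this principle. Shaban et al. [7] bound the error of truncated backpropagation and give an example where it misses every stationary point. Schiller and Müller [8] bound the error of truncation in time when transition matrices decay exponentially. The one-shot methods of [9] carry the adjoint from one iteration to the next, and converge for small steps with any number of inner iterations.

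These works do not address the relation between Picard order, subinterval length and sampling gap. To obtain it, we state the algorithm in Sec. 2 and reduce its local stability to properties of one matrix in Sec. 3. We prove sufficiency of (2) in Sec. 4 and the matching lower bound in Sec. 5. In Sec. 6, we show that the obstruction also occurs for the harmonic oscillator and the pendulum.

### Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_2$ for the $L^2$ norm in time, and $\Pi_Z$ for projection onto a closed convex set $Z$. We set $\exp_n(\tau):=\sum_{k<n}\tau^k/k!$. For $a,b\in\mathbb R^2$, we set $a\wedge b:=a_1b_2-a_2b_1$. We call $f$ affine if it is jointly affine in $(x,\theta)$.

## 2 Formulating the Convergence Problem

Let $f\in C^1$, and let $\phi(t,x,\theta)$ be the solution map of (1). The data are
$$y_i=\phi(t_i,x^*,\theta^*),\qquad 0=t_1<\dots<t_{N_s}=t_f,\qquad N_s\ge2.$$
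We assume that the true trajectory and $\theta^*$ lie in the interiors of compact convex sets $X\subset\mathbb R^{n_x}$ and $\Theta\subset\mathbb R^{n_\theta}$.

Given $T>0$, let $J=\lfloor t_f/T\rfloor+1$ and $I_j=[(j-1)T,jT]\cap[0,t_f]$. The variables are $z=(x_1,\dots,x_J,\theta)\in Z:=X^J\times\Theta$ and $\mathbf u\in\prod_jC(I_j)$. By $\mathbf u(t_i)$ we mean $\mathbf u_j(t_i)$ with $j=\lfloor t_i/T\rfloor+1$. The Picard operator and the loss of order $n\ge1$ with weight $\lambda>0$ are
$$(\mathcal P_z\mathbf u)_j(t)=x_j+\int_{(j-1)T}^tf(s,\mathbf u_j(s),\theta)\,ds,$$
$$L_{\lambda,n}(z,\mathbf u)=\lambda\sum_{j<J}|(\mathcal P^n_z\mathbf u)_j(jT)-x_{j+1}|^2+\frac1{2N_s}\sum_i|(\mathcal P_z^n\mathbf u)(t_i)-y_i|^2.$$
For step sizes $\alpha>0$ and $\sigma\in(0,1]$, one iteration of Alg. 4 of [1] is
$$z^+=\Pi_Z[z-\alpha\nabla_zL_{\lambda,n}(z,\mathbf u)],\qquad \mathbf u^+=(1-\sigma)\mathbf u+\sigma\mathcal P_{z^+}\mathbf u. \tag{3}$$
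The true solution $(z^*,\mathbf u^*)$ has zero loss, so it is always a fixed point.

**Definition 1.** The choice $(n,T,\lambda)$ is *convergent* if, for every $\sigma$ and all sufficiently small $\alpha$, there is an equivalent norm in which (3) reduces the distance to $(z^*,\mathbf u^*)$ by a fixed factor on some neighborhood of that point. It is *globally convergent* if this holds for all $z\in Z$ and all $\mathbf u$. It is *unstable* if, for every $\alpha>0$ and $\sigma\in(0,1]$, the derivative of (3) at $(z^*,\mathbf u^*)$ has an eigenvalue of modulus greater than one.

For an unstable choice, no step sizes yield the contraction estimate of Thm. 15 in [1].

Let $A(t)$ and $B(t)$ be the Jacobians of $f$ with respect to $x$ and $\theta$ along the true solution. Suppose $|A(t)|\le K$, where $K>0$. For $\xi\in H^1[0,t_f]$ and $\vartheta\in\mathbb R^{n_\theta}$, define
$$Q(\xi,\vartheta)^2:=\|\dot\xi-A\xi-B\vartheta\|_2^2+K\sum_i|\xi(t_i)|^2 .$$

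**Definition 2.** The problem has *margin* $\gamma\in(0,1]$ if $Q(\xi,\vartheta)\ge\gamma\|B\vartheta\|_2>0$ for all $\xi$ and all $\vartheta\ne0$.

Thus at least a fraction $\gamma$ of the forcing caused by a parameter error remains visible after any adjustment of the trajectory. The margin does not depend on $n$, $T$ or $\lambda$. By variation of constants, a positive margin exists exactly when the matrices $\nabla_\theta\phi(t_i,x^*,\theta^*)$ have trivial common kernel.

Rescaling time leaves (3), $\gamma$, $KT$ and $K\Delta$ unchanged. We therefore take $K=1$ in the proofs of Secs. 4 and 5.

## 3 Linearization of the Gradient-Contractive Algorithm

In this section, we give tests for convergence and instability which do not involve the step sizes. Here $z=(x_1,\dots,x_J,\vartheta)$ and $\mathbf u$ denote deviations from the true solution. Define
$$(V\mathbf u)_j(t)=\int_{(j-1)T}^tA\mathbf u_j\,ds,\qquad (Gz)_j(t)=x_j+\int_{(j-1)T}^tB\vartheta\,ds.$$
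The Volterra operator $V$ has spectrum $\{0\}$. Let
$$U_n=\sum_{k<n}V^kG,\qquad U=(I-V)^{-1}G=U_n+V^nU,\qquad W=(1-\sigma)I+\sigma V.$$
Then $\xi=Uz$ solves $\dot\xi=A\xi+B\vartheta$ on each $I_j$, starting from $x_j$. Next, define
$$r(z,\mathbf v)=\Big(\big(\sqrt{2\lambda}\,(\mathbf v_j(jT)-x_{j+1})\big)_{j<J},\ \big(\mathbf v(t_i)/\sqrt{N_s}\big)_i\Big),$$
$$R_nz=r(z,U_nz),\qquad Rz=r(z,Uz),\qquad H=R_n^TR .$$

**Lemma 3.** The derivative of (3) at the true solution is
$$z^+=z-\alpha R_n^Tr(z,U_nz+V^n\mathbf u),\qquad \mathbf u^+=W\mathbf u+\sigma Gz^+. \tag{4}$$
In terms of $\mathbf e=\mathbf u-Uz$ and $D\mathbf e:=R_n^Tr(0,V^n\mathbf e)$, this is
$$z^+=z-\alpha(Hz+D\mathbf e),\qquad \mathbf e^+=W\big(\mathbf e-U(z^+-z)\big). \tag{5}$$
If $f$ is affine, these formulas are exact once the projection is applied to $z^+$.

**PROOF.** The Picard operator is $C^1$, with derivative $Gz+V\mathbf u$ at the true solution. Hence its $n$-th iterate has derivative $U_nz+V^n\mathbf u$. The loss is half the squared norm of a $C^1$ residual which vanishes at the true solution. Its gradient is therefore differentiable there, and we obtain (4). Eqn. (5) follows from $U=U_n+V^nU$ and $\sigma G=(I-W)U$. For affine $f$, the residual and the Picard operator are affine, so there are no remainders. ■

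**Lemma 4.**

a) If $z^THz>0$ for all $z\neq0$, then $(n,T,\lambda)$ is convergent. If in addition $f$ is affine, it is globally convergent.

b) If $\det H<0$, then $(n,T,\lambda)$ is unstable. If in addition $f$ is affine, (3) has a second fixed point, which is the same for all $\alpha$ and $\sigma$.

**PROOF.** a) Use the norm $\|\mathbf e\|=\max_j\sup_{t\in I_j}e^{-2K(t-(j-1)T)}|\mathbf e_j(t)|$. Then $\|V\|\le1/2$ and $\|W\|\le1-\sigma/2$. Choose $\mu>0$ with $z^THz\ge\mu|z|^2$. For $\alpha\le\mu/|H|^2$ we have $|I-\alpha H|\le1-\alpha\mu/2$. Since the projection is nonexpansive, (5) gives
$$|z^+|\le(1-\tfrac{\alpha\mu}2)|z|+c\alpha\|\mathbf e\|,\qquad \|\mathbf e^+\|\le(1-\tfrac\sigma2)\|\mathbf e\|+c\alpha(|z|+\|\mathbf e\|),$$
with $c$ independent of $\alpha$. Thus $|z|+\sqrt\alpha\|\mathbf e\|$ is multiplied by at most
$$\max\{1-\tfrac{\alpha\mu}2+c\alpha^{3/2},\ 1-\tfrac\sigma2+c\alpha+c\sqrt\alpha\},$$
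which is less than one for small $\alpha$. For affine $f$ this holds globally. Otherwise the remainders are $o(|z|+\|\mathbf e\|)$, and they are absorbed on a small neighborhood.

b) The spectrum of $W$ is $\{1-\sigma\}$. Substituting $\mathbf e=-(\zeta-1)(\zeta I-W)^{-1}WUz$ in (5) shows that $\zeta>1$ is an eigenvalue whenever it is a zero of
$$\det\big[(\zeta-1)I+\alpha H-\alpha(\zeta-1)D(\zeta I-W)^{-1}WU\big].$$
This function is continuous on $[1,\infty)$, is negative at $1$, and tends to $+\infty$. Hence it has such a zero.

For affine $f$, fixed points are given by $\mathbf e=0$ and the condition that $-Hz$ lie in the normal cone of $Z-z^*$ at $z$. This condition does not involve $\alpha$ or $\sigma$. Its solutions are the zeros of $z\mapsto z-\Pi_{Z-z^*}(z-Hz)$. This map is a bounded perturbation of the identity, so it has Brouwer degree $1$ on a large ball. Near $0$ it equals $Hz$, which has degree $-1$. It therefore has another zero. ■

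The eigenvalue argument in b) is unchanged if $\alpha$ is replaced by a positive definite matrix. Such preconditioning therefore cannot remove the instability.

To compute $\det H$, we define a truncated sensitivity $S_n$. Given $\vartheta$, set $x_1=0$ and $x_{j+1}=(U_nz)_j(jT)$ recursively, and let $S_n\vartheta:=(U_nz)(t_f)$. The same recursion with $U$ in place of $U_n$ gives $S=\nabla_\theta\phi(t_f,x^*,\theta^*)$.

**Lemma 5.** If $N_s=2$ and $n_\theta=n_x$, there is a $c\neq0$ such that $\det R=c\det S$ and $\det R_n=c\det S_n$ for all $n$. In particular, $\det H=c^2\det S_n\det S$.

**PROOF.** The matrix $R_n$ is square. Order its block rows as the first sample, the jumps, and the second sample. The leading $J\times J$ block matrix is lower triangular, with diagonal blocks $I/\sqrt2,-\sqrt{2\lambda}I,\dots,-\sqrt{2\lambda}I$. Its Schur complement is $S_n/\sqrt2$. The same holds for $R$ and $S$. ■

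## 4 Conditions for Convergence

We now prove that (2) is sufficient. The exponent is $K\Delta/2$ because every time lies within $\Delta/2$ of a sample.

**Theorem 6.** Suppose the problem of Sec. 2 has margin $\gamma$, that $KT\le1$, and that $T\le t_{i+1}-t_i\le\Delta$ for all $i$. Let $\bar\lambda=2\lambda N_s$ and $\Lambda^2=(1+1/\bar\lambda)\max\{1,\bar\lambda KT\}$. If
$$19\,\Lambda\,\frac{(KT)^{n-1}}{n!}<\gamma e^{-K\Delta/2},$$
then $(n,T,\lambda)$ is convergent, and it is globally convergent if $f$ is affine. In particular, if $1\le\bar\lambda\le1/(KT)$, it suffices that $\delta\le\gamma e^{-K\Delta/2}/27$.

**PROOF.** Fix $z$, let $\xi=Uz$, and let $s_j=\xi_j(jT)-x_{j+1}$ for $j<J$. Set $s_J=0$ and
$$\mathcal E^2=T^{-1}\sum_j|s_j|^2+\sum_i|\xi(t_i)|^2 .$$
Then $|Rz|^2\ge\min\{2\lambda T,1/N_s\}\mathcal E^2$. Note that distinct samples belong to distinct subintervals. The proof has three parts.

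**Removing the jumps.** Define $\hat\xi(t)=\xi_j(t)-s_j\,(t-(j-1)T)/T$ on $I_j$. Then $\hat\xi\in H^1[0,t_f]$, and $d:=\dot{\hat\xi}-A\hat\xi-B\vartheta$ satisfies $|d|\le2|s_j|/T$ on $I_j$. Writing $Q=Q(\hat\xi,\vartheta)$, we obtain
$$Q^2\le\frac4T\sum_j|s_j|^2+2\sum_i|\xi(t_i)|^2+2\sum_j|s_j|^2\le6\mathcal E^2 .$$
The margin gives $\|B\vartheta\|_2\le Q/\gamma\le3\mathcal E/\gamma$. Hence $h:=d+B\vartheta$ satisfies
$$\|h\|_2^2+\sum_i|\hat\xi(t_i)|^2\le(Q+Q/\gamma)^2\le24\mathcal E^2/\gamma^2.$$

**Bounding the state between samples.** Split each sampling gap at its midpoint. Let $I$ be one of the halves, with endpoint $t_i$. Since $\dot{\hat\xi}=A\hat\xi+h$, the inequalities of Grönwall and Cauchy-Schwarz give
$$|\hat\xi(t)|\le e^{|t-t_i|}\big(|\hat\xi(t_i)|+\|h\|_{L^2(I)}/\sqrt2\big),\qquad t\in I .$$
Each sample is an endpoint of at most two halves. Squaring, integrating and summing, we find
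$$\|\hat\xi\|_2^2\le\frac{e^\Delta}2\Big(4\sum_i|\hat\xi(t_i)|^2+\|h\|_2^2\Big)\le48e^\Delta\mathcal E^2/\gamma^2 .$$
Since $\|\xi-\hat\xi\|_2\le\mathcal E$, it follows that $\|\xi\|_2\le8e^{\Delta/2}\mathcal E/\gamma$. In particular, if $Rz=0$, then $\xi$, $B\vartheta$ and all jumps vanish, so $z=0$.

**Bounding the truncation error.** Let $\eta_j=2\|\xi\|_{L^2(I_j)}+\|B\vartheta\|_{L^2(I_j)}$. The preceding bounds give $(\sum_j\eta_j^2)^{1/2}\le19e^{\Delta/2}\mathcal E/\gamma$. If $I_j$ has length $T_j$, then
$$\sqrt{T_j}\sup|\xi_j|\le\|\xi\|_{L^2(I_j)}+T_j\|\dot\xi\|_{L^2(I_j)}\le\eta_j,$$
and therefore
$$\sup|(V^n\xi)_j|\le\frac{T_j^n}{n!}\sup|\xi_j|\le\delta\sqrt T\eta_j .$$
Since $(R-R_n)z=r(0,V^n\xi)$, we conclude that
$$|(R-R_n)z|^2\le\Big(2\lambda+\frac1{N_s}\Big)T\delta^2\sum_j\eta_j^2\le\big(19\Lambda\delta e^{\Delta/2}/\gamma\big)^2|Rz|^2 .$$
Thus $z^THz\ge|Rz|\,(|Rz|-|(R-R_n)z|)>0$ for $z\ne0$, and Lem. 4a applies. The last statement follows from $19\sqrt2<27$. ■

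For a fixed problem with positive margin, and fixed $\lambda$ and $n\ge2$, Thm. 6 shows that every sufficiently small $T$ is convergent. No convexity is required.

## 5 A Matching Lower Bound

In this section, we show that Thm. 6 cannot be improved by more than a constant factor. The system is chosen before $n$, $T$, $\lambda$, $\alpha$ and $\sigma$, so the bound applies even if all five are tuned to the problem.

**Theorem 7.** There are absolute constants $\gamma_0,C>0$ with the following property. For every $K\Delta\ge26$ and $0<\gamma\le\gamma_0$, there is a smooth system $\dot x=A(t)x+B(t)\theta$, with $n_x=n_\theta=2$, $|A(t)|\le K$ and samples at $0$ and $\Delta$, such that:

a) The problem has margin $\gamma$.

b) If $KT\le1$, and either $n=1$ or
$$\frac{(KT)^{n-1}}{n!}\ge C\gamma e^{-K\Delta/2},$$
then $(n,T,\lambda)$ is unstable for every $\lambda>0$. Moreover, (3) has a fixed point other than the true solution, which is the same for all step sizes.

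c) If $KT\le1$ and $\Delta/T$ is rational, then for each $\lambda>0$ the losses $L_{\lambda,m}(\cdot,\mathbf u)$ are strongly convex, uniformly in $\mathbf u$ and $m\ge1$.

Property c) is the convexity hypothesis of Thm. 15 in [1]. In the construction, a parameter error is amplified until the middle of the gap, where two large effects on the second state cancel. Truncation spoils this cancellation, always in the same direction.

**PROOF.** Let $\ell=\Delta/2-10\ge3$, and let $\varepsilon\in(0,1/20]$ be a number to be chosen at the end.

**The system.** Fix a smooth probability density supported in $[0,1]$. For $a\ge1$, let $\psi_a$ be its convolution with the indicator function of $[0,a]$. Then $0\le\psi_a\le1$, the support of $\psi_a$ lies in $[0,a+1]$, $\int\psi_a=a$, and $\psi_a=1$ on $[1,a]$.

Write the state as $x=(q,v)$. The system runs through the following seven phases. A phase of mass $a$ lasts for time $a+1$, and its vector field is the listed one multiplied by a translate of $\psi_a$.

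| Phase | Mass | Field for $(q,v)$ |
|---|---|---|
| 1 | $1$ | $(\theta_2,\ 0)$ |
| 2 | $\ell$ | $(q,\ -v)$ |
| 3 | $1$ | $(0,\ e^{-3}(q+\theta_2))$ |
| 4 | $3$ | $(0,\ v)$ |
| 5 | $1$ | $(0,\ -(q+\theta_2)+\varepsilon\theta_2)$ |
| 6 | $\ell$ | $(-q,\ (1-3/\ell)v)$ |
| 7 | $1$ | $(\theta_1-\theta_2,\ 0)$ |

Consecutive phases are separated by pauses of length one, during which $f=0$. The total duration is $2\ell+20=\Delta$. We have $|A(t)|\le1$ and
$$\|B\vartheta\|_2^2\le3\vartheta_2^2+(\vartheta_1-\vartheta_2)^2\le5|\vartheta|^2 .$$
Phases 3–5 together fix $q$ and map $v$ to $e^3v+\varepsilon\theta_2$. Composing all seven phases gives
$$\phi(\Delta,x,\theta)=x+S\theta,\qquad S=\operatorname{diag}(1,\varepsilon e^{\ell-3}). \tag{6}$$

**The margin.** Let $\Phi$ be the transition matrix of $A$. Since $\Phi(\Delta,0)=I$, we have $|\Phi(\Delta,t)|\le e^{\min\{t,\Delta-t\}}$. For any $\xi$ and $\vartheta$, with $d=\dot\xi-A\xi-B\vartheta$, variation of constants gives
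$$S\vartheta=\xi(\Delta)-\xi(0)-\int_0^\Delta\Phi(\Delta,t)d(t)\,dt .$$
By Cauchy-Schwarz,
$$|S\vartheta|\le\sqrt3e^{\Delta/2}Q(\xi,\vartheta). \tag{7}$$
In particular, $|\vartheta_2|\le\sqrt3e^{13}Q/\varepsilon$.

The first row of $\Phi(\Delta,t)$ is $(\exp(-\int_0^tA_{11}),0)$. Phases 2 and 6 occupy $[3,\ell+4]$ and $[\ell+16,2\ell+17]$, so $\int_0^tA_{11}\ge\min\{t,\Delta-t\}-10$. Applying the same argument to this row gives $|\vartheta_1|\le\sqrt3e^{10}Q$. Hence the problem has margin $c_1\varepsilon$ for an absolute constant $c_1>0$.

**The truncated sensitivity.** Since $T\le1$, each subinterval meets the interior of at most one phase. Suppose the field on a subinterval is $\psi(t)(A_0x+B_0\theta)$, and let $\tau\le T$ be the integral of $\psi$ over it. The recursion defining $S_n$ then takes the step
$$x\mapsto\exp_n(\tau A_0)x+\sum_{k<n}\frac{\tau^{k+1}}{(k+1)!}A_0^kB_0\vartheta .$$
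The first column of $S_n$ is $(1,0)^T$, since $\theta_1$ acts only in phase 7. Thus $\det S_n$ is the final value of $v$ when $\vartheta=(0,1)$.

For $n=1$, all terms containing $A_0$ are dropped, and $\det S_1=\varepsilon-(1-e^{-3})<0$.

Now let $n\ge2$. Phases 1, 3, 5 and 7 are reproduced exactly, because $A_0^2=0$ and $A_0B_0=0$ there. Phase 2 multiplies $q$ by $N:=\prod\exp_n(\tau_j)$, where the product runs over the subintervals meeting that phase. Likewise, phase 4 multiplies $v$ by $e^3\rho$, where $\rho:=\prod e^{-\tau_j}\exp_n(\tau_j)$. Phase 6 multiplies $v$ by some $g\ge1$. Therefore
$$\det S_n=g\,\big[\varepsilon-(1-\rho)(N+1)\big], \tag{8}$$
where $g$, $\rho$ and $N$ do not depend on $\varepsilon$.

**The change of sign.** For $\tau\geq0$, the derivative of $\log\exp_n(\tau)$ is at least $1-\tau^{n-1}/(n-1)!$. Hence $\log\exp_n(\tau)\ge(1-\delta)\tau$ on $[0,T]$, and $N\ge e^{(1-\delta)\ell}$.

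Every factor of $\rho$ lies in $(0,1]$. Since $\psi_3=1$ on an interval of length two, at least $\lfloor2/T\rfloor-1\ge1/(2T)$ factors have $\tau_j=T$. Each of these is at most $1-e^{-T}T^n/n!\le1-T\delta/e$. It follows that $\rho\le e^{-\delta/(2e)}\le1-\delta/7$, and so
$$(1-\rho)(N+1)\ge h(\delta):=\tfrac17\delta e^{(1-\delta)\ell}.$$

Let $\delta_0=20\varepsilon e^{-\ell}$. Since $\delta_0\ell\le\ell e^{-\ell}<1$, we have $h(\delta_0)>20\varepsilon/(7e)>\varepsilon$. Also, $h(1/2)=e^{\ell/2}/14>\varepsilon$. Because $\log h$ is concave, $h>\varepsilon$ on $[\delta_0,1/2]$. Moreover, $n\ge2$ implies $\delta\le1/2$. Together with the case $n=1$, this proves that
$$\det S_n<0<\det S\quad\text{whenever } n=1\ \text{ or }\ \delta\ge20e^{10}\varepsilon e^{-\Delta/2}. \tag{9}$$

**Choice of $\varepsilon$.** Let $\gamma_0=c_1/40$ and $C=40e^{10}/c_1$. For each pair $(m,T)$, at most one value of $\varepsilon$ makes $\det S_m=0$, by (8). Choose $\varepsilon\in[\gamma/c_1,2\gamma/c_1]$ different from the countably many such values with $\Delta/T$ rational.

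Then a) holds, and b) follows from (9) and Lems. 4b and 5. For c), the Hessian of $L_{\lambda,m}(\cdot,\mathbf u)$ is $R_m^TR_m$ for every $\mathbf u$. By Lem. 5, each $R_m$ is invertible, and so is their limit $R$. The Hessians are therefore uniformly positive definite. ■

**Remark.** For the system of Thm. 7 and the best $\lambda$, the two theorems determine the resources needed for convergence with $KT\le1$. At a fixed order $n\ge2$, the required number of subintervals is
$$K\Delta\,\big(e^{K\Delta/2}/\gamma\big)^{1/(n-1)},$$
up to factors depending only on $n$. If instead $T=1/K$ and $\gamma$ is fixed, the required order is $(1+o(1))K\Delta/(2\log K\Delta)$ as $K\Delta\to\infty$.

Good conditioning of the original least-squares problem does not remove the restriction, as the next result shows.

**Corollary 8.** For every $K\Delta\ge32$, there is a smooth planar linear system with $|A(t)|\le K$, sampled at $0$ and $\Delta$, for which $\phi(\Delta,x,\theta)=x+\theta$ and the following holds for $KT\le1$. If $\delta\ge20e^{23}e^{-K\Delta}$, then $(n,T,\lambda)$ is unstable for every $\lambda$. If $\delta\le e^{-K\Delta}/108$ and $1\le4\lambda\le1/(KT)$, it is globally convergent.

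**PROOF.** Take $\varepsilon=e^{3-\ell}\le e^{-3}<1/20$ in the construction above. Then $S=I$ by (6), and instability follows from (9). By (7), $\|B\vartheta\|_2\le\sqrt{15}e^{\Delta/2}Q$. Thus the problem has margin $e^{-\Delta/2}/4$, and Thm. 6 applies. ■

## 6 Examples

Having determined the worst case, we now show that the obstruction occurs in two standard autonomous models.

### 6.1 The Harmonic Oscillator and the Failure of Order One

Identify $\mathbb R^2$ with $\mathbb C$, and consider $\dot x=\mathrm i\omega x$, sampled at $0$ and $\Delta$. The frequency $\omega>0$ is known, so only the states are estimated.

**Theorem 9.** Fix an odd order $n$, a weight $\lambda>0$ and a number $\Omega>0$. Suppose that $\Delta=mT$ for an integer $m$, and that
$$\omega\Delta\,\frac{(\omega T)^{n-1}}{n!}=\Omega .$$
For all sufficiently large $m$, the choice $(n,T,\lambda)$ is globally convergent if $\Omega<2\pi$ and unstable if $\Omega>2\pi$.

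For $n=1$ we have $\Omega=\omega\Delta$. On fine meshes, order one therefore converges if the samples are less than one period apart and is unstable if they are more than one period apart.

**PROOF.** Label the initial states $x_0,\dots,x_m$. Let $h=\omega T$, $w=1/(4\lambda)$, $a=\exp_n(\mathrm ih)$ and $d=e^{\mathrm ih}-a$. As $m\to\infty$ we have $h\to0$. Since $n$ is odd and $h^n/n!=\Omega/m$,
$$d=\pm\mathrm i\Omega/m+o(1/m).$$
Hence both $|a|$ and $|a+d/2|$ equal $1+o(1/m)$.

**Convergence.** By polarization,
$$\frac{z^THz}{2\lambda}=\sum_{j<m}\big|(a+\tfrac d2)x_j-x_{j+1}\big|^2-\frac{|d|^2}4\sum_{j<m}|x_j|^2+w(|x_0|^2+|x_m|^2).$$
Suppose that, for arbitrarily large $m$, this is nonpositive at some unit vector $z$. Then $|x_0|$ and $|x_m|$ are $O(1/m)$. Let $v_j$ be $|x_j|$ minus the affine interpolant of $|x_0|$ and $|x_m|$. Then $v_0=v_m=0$, $\sum v_j^2=1+o(1)$, and
$$\sum_{j<m}(v_{j+1}-v_j)^2\le(\Omega^2/4+o(1))/m^2 .$$
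The discrete Wirtinger inequality [10] states that, when $v_0=v_m=0$, the left side is at least $4\sin^2(\frac\pi{2m})\sum v_j^2$. This forces $\Omega\ge2\pi$. Hence Lem. 4a applies when $\Omega<2\pi$.

**The eigenvalue equation.** The map (4) is complex linear. We seek an eigenvalue $\zeta=1+s\kappa$, where $s=2\alpha\lambda/m^2$. Define
$$\beta=\frac{\sigma}{\sigma+s\kappa},\qquad b=\zeta\beta=\sigma+(1-\sigma)\beta .$$
In local time $t$, the second equation of (4) is solved by $\mathbf u_j(t)=be^{\mathrm i\omega\beta t}x_j$. The value of $U_nz+V^n\mathbf u$ at the end of a full subinterval is then $Mx_j$, where
$$M=a+b\sum_{k\ge0}\frac{\beta^k(\mathrm ih)^{n+k}}{(n+k)!}.$$
Let $r_j=Mx_j-x_{j+1}$ for $0\le j<m$, and let $r_{-1}=r_m=0$. The first equation of (4) becomes
$$\big(\kappa/m^2+w\mathbf 1_{j\in\{0,m\}}\big)x_j+\bar ar_j-r_{j-1}=0,\qquad0\le j\le m. \tag{10}$$

The following estimates are uniform for bounded $\kappa$, $|\beta|\le1$ and $\sigma\in(0,1]$. Let $\mu=\sqrt{\bar aM}=1\pm\mathrm i\Omega b/(2m)+o(1/m)$. Substitute $x_j=(\mu/\bar a)^jv_j$, with $v_0=1$. The equations in (10) with $j<m$ give $v_1=1+w+o(1)$ and
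$$v_{j+1}+v_{j-1}=\Big(\mu+\frac1\mu+\frac\kappa{\mu m^2}\Big)v_j=2\cos(\varphi/m)\,v_j,$$
where $\varphi^2=F+o(1)$ and $F:=\Omega^2b^2/4-\kappa$. Thus
$$v_j=\cos(j\varphi/m)+(w+o(1))\frac{\sin(j\varphi/m)}{\sin(\varphi/m)} .$$
The remaining equation is $\chi_m=0$, where
$$\chi_m:=\frac{(1+w+\kappa/m^2)v_m-\mu v_{m-1}}m=w^2\frac{\sin\sqrt F}{\sqrt F}+o(1). \tag{11}$$
Note that $\chi_m$ is holomorphic in $\kappa$.

**Instability for all step sizes.** Let $\Omega>2\pi$. Suppose that, along a sequence $m\to\infty$, there are step sizes for which no eigenvalue has modulus greater than one. After passing to a subsequence, one of two cases holds.

First, suppose $s\le1$. Let $p=\sigma/(\sigma+s)$ and $\kappa=p\eta$, with $\operatorname{Re}\eta>0$. Then $|\zeta|>1$, and $\beta=1/(1+(1-p)\eta)$ has modulus at most one. We may assume $(p,\sigma)\to(p_0,\sigma_0)$, and $s\le1$ gives $\sigma_0\le2p_0$. Then $F$ converges locally uniformly to
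$$F_0(\eta)=\frac{\Omega^2}4\Big(\sigma_0+\frac{1-\sigma_0}{1+(1-p_0)\eta}\Big)^2-p_0\eta .$$
We have $F_0(0)>\pi^2$. As $\eta\to+\infty$, $F_0$ tends to $-\infty$ if $p_0>0$ and to $0$ if $p_0=0$. Hence $F_0$ is nonconstant and equals $\pi^2$ at some $\eta>0$. By (11) and Hurwitz's theorem, $\chi_m$ has a zero with $\operatorname{Re}\eta>0$ for large $m$. This is a contradiction.

Second, suppose $s\ge1$. Let $\tau=\sigma/s\le1$ and $\operatorname{Re}\kappa<-2$. Again $|\zeta|>1$, and $\beta=\tau/(\tau+\kappa)$ has modulus at most one. We may assume that $(\tau,\sigma)$ converges. The limit of $F$ is real and continuous for real $\kappa<-2$, and it tends to $+\infty$ as $\kappa\to-\infty$. It therefore takes a value $\pi^2l^2$ for some integer $l\ge1$. Hurwitz's theorem gives the same contradiction. ■

### 6.2 The Pendulum and the Effect of a Long Sampling Gap

Next, consider a pendulum with an unknown rate bias $\theta_1$ and an unknown torque $\theta_2$:
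$$\dot q=v+\theta_1,\qquad\dot v=-\sin q+\theta_2 .$$
Let $\theta^*=0$, and shift time so that the two samples are at $\pm\ell$, where $\ell=\Delta/2$. The true trajectory is the separatrix $q=2\arcsin\tanh t$, $v=2\operatorname{sech}t$. We take $n=3$, the order used in [2].

**Theorem 10.** There are $T_0,\Delta_0,c>0$ such that the following holds for this problem when $\Delta\ge\Delta_0$.

a) If $10e^{-\Delta/4}\le T\le T_0$, then $(3,T,\lambda)$ is unstable for every $\lambda>0$.

b) If $T\le c\Delta^{-1/4}e^{-\Delta/4}$ and $1\le4\lambda\le1/T$, then $(3,T,\lambda)$ is convergent.

The proof treats truncation as a small, rapidly varying perturbation and measures its effect by a Melnikov integral. Both ideas come from the study of homoclinic orbits [11,12].

**PROOF.** We have $B=I$ and $A=\begin{bmatrix}0&1\\a&0\end{bmatrix}$, where $a=1-2\operatorname{sech}^2t$. Thus $K=1$ and $\delta=T^2/6$. Below, $C$ denotes absolute constants, and $o(1)$ tends to zero as $\max\{T,1/\ell\}\to0$.

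**The exact sensitivity.** The equation $\ddot y=ay$ has solutions $y_1=\operatorname{sech}t$ and $y_2=\frac12(\sinh t+t\operatorname{sech}t)$, with Wronskian one. Define the columns $Y_i=(y_i,\dot y_i)^T$ and the rows $p=(-\dot y_1,y_1)$ and $k=(-\dot y_2,y_2)$. Both rows solve $\dot p=-pA$, and
$$p\wedge k=1,\qquad pY_1=kY_2=0,\qquad pY_2=-kY_1=1 .$$
Moreover, $p,Y_1=O(e^{-|t|})$ and $k,Y_2=O(e^{|t|})$. By parity,
$$\int_{-\ell}^\ell p=(0,\pi+o(1)),\qquad\int_{-\ell}^\ell k=(-2y_2(\ell),0). \tag{12}$$
Since $S=\int\Phi(\ell,t)\,dt$, its determinant has the sign of $\int p\wedge\int k$. Hence $\det S>0$.

For any $\xi$ and $\vartheta$, with $d=\dot\xi-A\xi-\vartheta$, we have $(\int p)\vartheta=[p\xi]_{-\ell}^\ell-\int pd$, and likewise for $k$. By (12) and the growth bounds, $|\vartheta|\le CQ(\xi,\vartheta)$. Since $\|B\vartheta\|_2=\sqrt\Delta|\vartheta|$, the problem has margin $1/(C\sqrt\Delta)$. Statement b) now follows from Thm. 6.

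**Truncation as a perturbation.** Define the truncated transition matrices by $\Phi_1=I$ and $\Phi_{m+1}(t,s)=I+\int_s^t\Phi_m(t,r)A(r)\,dr$. Write the subintervals as $[a_j,b_j]$, and for $s\in[a_j,b_j]$ let
$$\Psi(s)=\Phi_3(b_J,a_J)\cdots\Phi_3(b_{j+1},a_{j+1})\Phi_3(b_j,s).$$
The recursion defining $S_3$ gives $S_3=\int_{-\ell}^\ell\Psi$. The function $\Psi$ is continuous, with $\Psi(\ell)=I$. For small $T$ it solves $\dot\Psi=-\Psi(A+E)$, where
$$E(s)=\big(\Phi_3(b_j,s)^{-1}\Phi_2(b_j,s)-I\big)A(s)=-\tfrac12(b_j-s)^2A(s)^3+O(T^3). \tag{13}$$
Set $E=0$ outside $[-\ell,\ell]$, so that $|E|\le C\delta$ everywhere. Since $\det\Psi>0$, the sign of $\det S_3$ is the sign of $\int\tilde p\wedge\int\tilde k$, for any two solutions of $\dot{\tilde p}=-\tilde p(A+E)$ with $\tilde p(0)\wedge\tilde k(0)>0$.

**The decaying solutions.** On the half-lines $\pm t\ge0$, consider
$$p^\pm(t)=\Big(1-\int_0^tp^\pm EY_2\Big)p(t)-\Big(\int_t^{\pm\infty}p^\pm EY_1\Big)k(t).$$
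In the norm $\sup e^{|t|/2}|\cdot|$, the integral operator has norm $O(\delta)$. Hence, for small $T$, there are solutions with $|p^\pm(t)-p(t)|\le C\delta e^{-|t|/2}$ on $\pm t\ge0$. By variation of constants, they solve the perturbed equation, and we extend them to solutions on $\mathbb R$.

Let $\tilde k$ be the perturbed solution with $\tilde k(0)=k(0)$. Comparing values at zero gives $p^+=p^-+\varphi\tilde k$, where
$$\varphi=-\int_{\mathbb R}pEY_1+O(\delta^2).$$
Since $A^3=aA$, we have $pA^3Y_1=-a\operatorname{sech}^4t$. This function and its derivative decay exponentially. The weight $\frac12(b_j-s)^2$ in (13) has mean $\delta$ on each full subinterval. Therefore
$$\varphi=\delta\Big(\int_{\mathbb R}(2\operatorname{sech}^6t-\operatorname{sech}^4t)\,dt+o(1)\Big)=\big(\tfrac45+o(1)\big)\delta. \tag{14}$$

**The growing solution.** Let $\bar k^+=\int_0^\ell\tilde k$ and $\bar k^-=\int_{-\ell}^0\tilde k$. We claim that
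$$\bar k^\pm=N^\pm\big((-1,\pm1)+o(1)\big),\qquad N^\pm\ge\big(\tfrac14-o(1)\big)e^{(1-C\delta)\ell}. \tag{15}$$
For $t\ge0$, write $\tilde k=\kappa_1(-1,1)+\kappa_2(1,1)$. Then $|\dot\kappa_1-\kappa_1|$ and $|\dot\kappa_2+\kappa_2|$ are at most $\eta|\kappa|$, where $\eta(t)=2\operatorname{sech}^2t+C\delta$. Also, $e^{-t}k(t)\to\frac14(-1,1)$.

Given a small $\epsilon>0$, choose $t_0$ large and then $T$ small, so that $\eta\le\epsilon/4$ on $[t_0,\infty)$ and
$$|\kappa_2(t_0)|<\epsilon\kappa_1(t_0),\qquad\kappa_1(t_0)\ge(\tfrac14-\epsilon)e^{t_0},\qquad\int_{t_0}^\infty\operatorname{sech}^2t\,dt\le\epsilon .$$
On the boundary of the cone $|\kappa_2|\le\epsilon\kappa_1$, the derivative of $\epsilon\kappa_1-|\kappa_2|$ is at least $(2\epsilon-4\eta)\kappa_1>0$. Thus $\tilde k$ stays in this cone for $t\ge t_0$, and there $\dot\kappa_1\ge(1-2\eta)\kappa_1$. The interval $[0,t_0]$ contributes a bounded amount to $\bar k^+$. Integrating and letting $\epsilon\to0$ proves (15) for $\bar k^+$. The same argument in reversed time applies to $\bar k^-$, since $e^{t}k(t)\to\frac14(-1,-1)$ as $t\to-\infty$.

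**The change of sign.** We have $p^+(0)\wedge\tilde k(0)=1$ and
$$\int_{-\ell}^\ell p^+=\int_{-\ell}^0p^-+\int_0^\ell p^++\varphi\bar k^-=(0,\pi)+o(1)+\varphi\bar k^-.$$
By (14) and (15), $\det S_3$ has the sign of
$$\Big(\int_{-\ell}^\ell p^+\Big)\wedge(\bar k^-+\bar k^+)=(\pi+o(1))(N^-+N^+)-\big(\tfrac85+o(1)\big)\delta N^-N^+ .$$
Since $5\pi<16$, this is negative when $T_0$ is small, $\Delta_0$ is large, and $\delta e^{(1-C\delta)\ell}\ge16$.

The hypothesis of a) states that $\frac{50}3e^{-\ell}\le\delta\le T_0^2/6$. The function $\delta e^{(1-C\delta)\ell}$ is log-concave in $\delta$. As $\ell\to\infty$ with $T_0$ small and fixed, its values at these two endpoints tend to $50/3$ and $+\infty$. It is therefore at least $16$ on the whole interval when $\Delta_0$ is large. Hence $\det S_3<0<\det S$, and Lems. 4b and 5 give a). ■

## 7 Conclusion

For exact full-state data, $KT\le1$ and at most one sample per subinterval, we have shown that the extended gradient-contractive algorithm converges locally, with a suitable penalty weight and small gradient steps, once $(KT)^{n-1}/n!$ is below a constant multiple of $\gamma e^{-K\Delta/2}$. For large $K\Delta$ and small $\gamma$, one linear system shows that no tuning improves this threshold by more than an absolute factor. Order two is thus the lowest order for which refining the subintervals always restores local convergence on problems with positive margin, and the refinement required can be exponential in the sampling gap. The lower bounds also limit any guarantee for noisy or partial measurements which includes exact full-state data as a special case. We have not proved a matching upper bound in those settings, optimized the constants in Thm. 7, or estimated how fast the unstable modes grow.
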